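\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Strong Consistency of Single-Linkage Spectral Clustering for Sparse Hypergraphs Without a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that spectral clustering with row normalization and single linkage exactly recovers the communities of a sparse degree-corrected hypergraph stochastic block model with no condition on the rank, the eigengap or the condition number of the population matrix. It suffices that the rows of the block matrix are separated in angle, and any fixed embedding dimension at least the number of communities may be used. We assume boundedly many balanced communities, bounded hyperedge sizes, comparable affinities, bounded degree parameters without isolated values, and expected hyperdegree $d$ with $d=\omega(\log n)$ and $d=n^{o(1)}$. In this regime the result answers a question of Deng, Xu and Ying. The embedding may contain pure noise eigenvectors, so its rows do not concentrate, and $k$-means can fail. We show instead that the rows of each community form a connected cloud. The proof extends the leave-one-out technique to eigenvectors at the edge of the noise spectrum, using a new lower bound on the spacing of extreme eigenvalues.
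\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{lock} models are the usual setting for the theory of community detection. The stochastic block model (SBM)~\cite{holland} lets the probability of an edge depend on the communities of its endpoints, and degree correction~\cite{karrer} adds an activity parameter for each node. The degree-corrected hypergraph stochastic block model (DCHSBM)~\cite{chodrow} also allows interactions among more than two nodes. An algorithm is \emph{strongly consistent} if it labels every node correctly, up to renaming the communities, with probability tending to one.

The plainest spectral method for $K$ communities takes the $K$ leading eigenvectors of the weighted adjacency matrix, normalizes the rows, and clusters them. Deng, Xu and Ying~\cite{dxy} proved that it is strongly consistent in the sparse DCHSBM, with either $k$-means or single linkage as the last step. They require the $K\times K$ block matrix $B$ of the projected model to have full rank and a large smallest singular value. They ask whether the two algorithms remain strongly consistent when $B$ merely has distinct rows.

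This question lies outside the reach of the usual perturbation theory. If $B$ has rank less than $K$, or if the user overestimates $K$, then some of the selected eigenvectors come from the edge of the noise spectrum. They have no population counterpart, yet they receive the same weight as the informative ones. The normalized rows of one community then spread over a set of constant diameter, and rows of different communities can be at a vanishing distance from each other.

\subsection{Main contributions}

We show that single linkage succeeds nevertheless. Under Assumptions~\ref{a1}--\ref{a4}, which place no condition on the eigenvalues of $B$, it is strongly consistent in every fixed dimension $D\geq K$ (Theorem~\ref{t1}). A data-driven cut of the same dendrogram recovers $K$, so only an upper bound on $K$ has to be known. The degree range is $d=\omega(\log n)$, $d=n^{o(1)}$. Its lower end is optimal up to an arbitrarily slowly growing factor, since isolated nodes appear when $d$ is a small multiple of $\log n$.

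The mechanism is a separation of two vanishing scales. Different communities stay at distance at least $c/\sqrt{\log n}$, while each community is connected by steps of length $o(1/\sqrt{\log n})$. The second statement must cover even the most extreme row. We obtain it from two results on the adjacency matrix. After normalization, its extreme eigenvalues are at least $n^{-1+1/2500}$ apart (Theorem~\ref{t2}). Its extreme eigenvectors have entries $O(\sqrt{\log n/n})$, and their rows leave no holes (Theorem~\ref{t3}).

For SBMs with equal expected degrees in the same range, including the Erd\H{o}s--R\'enyi graph, the method shows that extreme noise eigenvectors have Gaussian entries and sup-norm $(1+o(1))\sqrt{2\log n/n}$. This also gives an example in which $k$-means mis-clusters a positive fraction of the nodes. The question of~\cite{dxy} thus has opposite answers for its two algorithms.

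\subsection{Related Work}

The entry-wise analyses of spectral clustering in~\cite{su,abbe,gaudio,dxy,liu} concern eigenvectors whose eigenvalues are well separated from the noise. Our use of a leave-one-out matrix follows~\cite{abbe,dxy}. Multi-stage algorithms attain sharp thresholds in hypergraph models without degree correction~\cite{zhang,dumitriu}. One can also avoid rank conditions by changing the embedding, since weighting eigenvectors by powers of their eigenvalues suppresses the uninformative ones~\cite{fishkind,loffler}. Our subject is the unweighted embedding.

The closest work on surplus dimensions is by Taing and Levin~\cite{taing}. They bound non-signal eigenvectors up to logarithmic factors for independent noise of equal variances, deduce rates for a weighted embedding, and state the binary case as a conjecture. An upper bound on the entries does not imply that a cloud is connected.

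For the Erd\H{o}s--R\'enyi graph, the bound $\|u\|_\infty\leq n^{-1/2+o(1)}$ is known down to $d=C\log n$~\cite{hkm,adk}. He, Huang and Wang~\cite{hhw} proved that edge eigenvectors are Gaussian when $d$ is at least a fixed power of $n$. Henheik and Knowles~\cite{henheik} proved optimal delocalization in the bulk and expect it to extend to the edge. For generalized Wigner matrices the optimal constant is due to Benigni and Lopatto~\cite{benigni}.

Several of our tools have known sources. The continuity argument in Lemma~\ref{l1} is standard for local laws~\cite{hkm}. Lemma~\ref{l3} uses a hypergraph form of the cavity equations~\cite{aat}, and the convexity behind square-root edges of quadratic vector equations~\cite{aek}. Our resampling arguments use exchangeable pairs~\cite{stein}; local resampling was used for random regular graphs in~\cite{bhy}.

\subsection{Paper Organization}

Section~\ref{s2} defines the model and the algorithms. Section~\ref{s3} states the main result and derives it from Theorems~\ref{t2} and~\ref{t3}. Section~\ref{s4} treats equal expected degrees, and Section~\ref{s5} concludes. The remaining proofs are in the appendices.

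\subsection{Notations}

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $X_i$ for the $i$-th row of $X$, and $\|X\|_{2,\infty}=\max_i|X_i|$. The average over nodes is $\av{x}=n^{-1}\sum_jx_j$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\leq x\leq Cy$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\leq n^{o(1)}y$ with a deterministic $o(1)$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$, and \emph{with overwhelming probability} (w.o.p.) if it is $1-O(n^{-10})$. All estimates are uniform in the nodes involved.

\section{Preliminaries}\label{s2}

\subsection{The Model}

Each node $i\in[n]$ has a label $g_i\in[K]$ and a degree parameter $\theta_i>0$. Community $k$ has $n_k$ nodes, whose degree parameters sum to $n_k$. A possible hyperedge $e$ is a multiset of between $2$ and $M$ nodes. Let $a_{ei}$ be the multiplicity of $i$ in $e$, let $b_e$ be the number of distinct orderings of $e$, and let $g_e$ list its labels. We call $e$ \emph{simple} if it has no repeated node.

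\begin{definition}[DCHSBM~\cite{chodrow,dxy}]
For a symmetric affinity function $\Phi\geq0$, the hyperedge indicators $h_e$ are independent Bernoulli variables with means
\[
p_e=b_e\,\Phi(g_e)\prod_{i\in e}\theta_i .
\]
\end{definition}

\subsection{The Weighted Adjacency Matrix}

Set
\[
W_e=\frac{a_ea_e^T-\diag(a_e)}{|e|-1},\qquad A=\sum_eh_eW_e,\qquad P=\E A .
\]
The row sums of $A$ are the hyperdegrees. Let $d$ be the largest row sum of $P$. By~\cite[Lemma 1]{dxy},
\[
P=\diag(\theta)ZBZ^T\diag(\theta),\qquad
B_{kk'}=\sum_{m=2}^Mm\sum_{k_3,\dots,k_m}n_{k_3}\cdots n_{k_m}\Phi(k,k',k_3,\dots,k_m),
\]
where $Z\in\{0,1\}^{n\times K}$ is the membership matrix. The rank of $B$ can be small. For instance, a $3$-uniform model with $\Phi(k_1,k_2,k_3)\propto1+\psi_{k_1}\psi_{k_2}\psi_{k_3}$ and distinct $\psi_k>0$ has rank two for every $K\geq2$, although no two rows of $B$ are proportional.

\subsection{Spectral Algorithms}

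Fix a dimension $D$. Let the diagonal matrix $\hat\Lambda$ hold the $D$ eigenvalues of $A$ of largest modulus, and let $\hat U\in\mathbb R^{n\times D}$ hold their orthonormal eigenvectors. Put $\hat U_i^*=\hat U_i/|\hat U_i|$. For $D=K$, the following are the two algorithms of~\cite{dxy}.

\emph{Algorithm 1 ($k$-means).} Return a partition of the rows $\hat U_i^*$ into $K$ parts that minimizes the within-part sum of squares.

\emph{Algorithm 2 (single linkage).} Starting from the empty graph on $[n]$, join pairs in increasing order of $|\hat U_i^*-\hat U_j^*|$ until $K$ components remain, and return these components.

For $\tau>0$, let $\mathsf G_\tau$ be the graph that joins $i$ and $j$ whenever $|\hat U_i^*-\hat U_j^*|\leq\tau$.

\section{Consistency of hypergraph spectral clustering}\label{s3}

\subsection{The Main Result}

\begin{assumption}\label{a1}
$M$ and $K$ are fixed, and $n_k\asymp n$. There are numbers $\alpha_m=\alpha_m(n)\geq0$ such that $\Phi(k_1,\dots,k_m)\asymp\alpha_m$ for all labels.
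\end{assumption}

Some sizes may be absent, so both uniform and non-uniform hypergraphs are covered.

\begin{assumption}\label{a2}
$d=\omega(\log n)$ and $d=n^{o(1)}$.
\end{assumption}

\begin{assumption}\label{a3}
$\theta_i\asymp1$, and for every $i$ and every $t\in[1/\log n,1]$,
\[
\#\{j:\ g_j=g_i,\ |\theta_j-\theta_i|\leq t\}\geq c\,tn .
\]
\end{assumption}

This says that no degree parameter is isolated. It holds if $\theta_i\equiv1$, or if the parameters are of order one and each value used in a community is shared by a positive fraction of it. It also holds w.h.p.\ for normalized samples from a density bounded below on a compact interval in $(0,\infty)$, as in the experiments of~\cite{dxy}.

\begin{assumption}\label{a4}
The angle between any two rows of $B$ is at least a positive constant.
\end{assumption}

This is the degree-corrected meaning of distinct rows. If two rows are proportional, the factor can be absorbed into $\theta$, and $P$ has the same form with those two communities merged.

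Throughout, let
\[
\ep=d^{-1/2},\qquad L=\sqrt{\log n},\qquad \delta=\ep L+1/L,\qquad \rho=\sqrt\delta/L .
\]
Then $\delta\to0$ and $L^{-3/2}\leq\rho=o(1/L)$. Order the eigenvalues $\lambda_k(P)$ by decreasing modulus.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a4} hold. Fix $D\geq K$, or more generally any $D$ with $|\lambda_{D+1}(P)|=o(d)$. There are constants $c,C$ such that, w.h.p., for every $\tau\in[C\rho,c/L]$ the components of $\mathsf G_\tau$ are exactly the communities. In particular:
\begin{itemize}
\item[(i)] Algorithm 2 is strongly consistent.
\item[(ii)] Let $\hat d$ be the average observed hyperdegree and $\hat\tau=(L/\sqrt{\hat d}+1/L)^{1/4}/L$. The components of $\mathsf G_{\hat\tau}$ recover both $K$ and the communities w.h.p.
\end{itemize}
\end{theorem}

The nonzero eigenvalues of $P$ may lie below, at or above the noise level $\sqrt d$, and may be repeated. On the other hand, the full-rank theorem of~\cite{dxy} allows slowly growing $K$, more general $\theta$ and all $d\geq C\log n$, so Theorem~\ref{t1} does not contain it.

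\subsection{Proof of the main result}

Assumptions~\ref{a1} and~\ref{a3} give $P_{ij}\asymp d/n$. By~\cite[Theorem 2]{dxy}, if $M$ is bounded, $\max P_{ij}\leq Cd/n$ and $d\geq c\log n$, then w.o.p.
\begin{equation}\label{norm}
\|A-P\|\leq C\sqrt d .
\end{equation}
The singular values of $\diag(\theta)Z/\sqrt n$ are of order one, so
\begin{equation}\label{flat}
\|x\|_\infty\leq C|x|/\sqrt n\quad\text{for every $x$ in the range of $P$.}
\end{equation}
Let $H=\ep A$, with eigenvalues $\mu_1\geq\dots\geq\mu_n$ and orthonormal eigenvectors $u_1,\dots,u_n$.

Deleting a node moves an extreme eigenvalue of $H$ by only $n^{-1+o(1)}$. A spacing polynomially larger than $1/n$ therefore makes the eigenvector stable under this deletion, even when it is unrelated to $P$. Our first step provides such a spacing.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\gamma=1/2500$. For every fixed $l\geq1$, w.h.p.
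\[
\mu_l-\mu_{l+1}\geq n^{\gamma-1}\qquad\text{and}\qquad\mu_{n-l}-\mu_{n-l+1}\geq n^{\gamma-1}.
\]
\end{theorem}

With this stability, a row of $\hat U$ can be written in terms of sums of conditionally independent variables. Large deviation estimates for these sums give the second step. Put
\[
X=\sqrt n\,\hat U,\qquad X^0=PX\hat\Lambda^{-1}.
\]
Note that $X_i^0/\theta_i$ depends only on $g_i$.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a3} hold and fix $D\geq1$. W.h.p.:
\begin{itemize}
\item[(i)] $\|X^0\|_{2,\infty}\leq C$, $\ \|(X-X^0)\hat\Lambda\|_{2,\infty}\leq C\sqrt{d\log n}$, and $\|X\|_{2,\infty}\leq CL$.
\item[(ii)] For every node $i$ and every point $x$ of the segment $[X_i^0,X_i]$, some node $j$ with $g_j=g_i$ satisfies $|X_j-x|\leq C\rho(1+|x|)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{t1}]
By \eqref{norm} and Weyl's inequality, $\|P(I-\hat U\hat U^T)\|=o(d)$. By \eqref{flat}, the rows of this matrix have norm $o(d/\sqrt n)$. The vectors $Q_i=P_iX/d$ therefore satisfy
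\[
|Q_i\hat U^T-\sqrt nP_i/d|=o(1).
\]
The row $\sqrt nP_i/d$ is the image of $\theta_inB_{g_i}/d$ under a map with singular values of order one. Hence $|Q_i|\asymp1$. By Assumption~\ref{a4}, the angle between $Q_i$ and $Q_j$ is at least $c$ when $g_i\neq g_j$.

Let $T=\hat\Lambda/d$, so that $\|T\|\leq C$ and $X_i^0T=Q_i$. By Theorem~\ref{t3}(i),
\begin{equation}\label{seg}
xT=Q_i+O(\delta)\qquad\text{for all }x\in[X_i^0,X_i].
\end{equation}
In particular $|x|\geq c$ on this segment.

Suppose $g_i\neq g_j$. By \eqref{seg} and $|X_i|,|X_j|\leq CL$, the vectors $\hat U_i^*T$ and $\hat U_j^*T$ have length at least $c/L$ and form an angle of at least $c$. Thus $|\hat U_i^*-\hat U_j^*|\geq c/L$.

Now fix $i$ and divide $[X_i^0,X_i]$ into pieces of length at most $\rho$. For each division point $x$, Theorem~\ref{t3}(ii) and $|x|\geq c$ give a node $j$ of the same community with $|\hat U_j^*-x/|x||\leq C\rho$. These nodes form a chain with steps at most $C\rho$. It leads from $i$ to a node within $C\rho$ of $X_i^0/|X_i^0|$, and this point depends only on $g_i$. Each community is therefore connected in $\mathsf G_{C\rho}$.

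This proves the first assertion. Algorithm 2 consequently reaches $K$ components before it adds any pair from different communities, which gives (i). Part (ii) follows from $\hat\tau\asymp\delta^{1/4}/L$.
\end{IEEEproof}

\begin{remark}\label{r1}
All proofs also apply when non-simple hyperedges are forbidden. Removing them changes $A$ by a matrix with bounded row sums w.o.p., and changes $\E A$ by one with row sums $O(d/n)$. Both changes are absorbed by our error terms.
\end{remark}

\section{Block models with equal expected degrees}\label{s4}

In this section $M=2$, $\theta_i\equiv1$, $n_k=n/K$ and $B=(d/n)\bar B$. Here $\bar B$ is a fixed symmetric matrix with positive entries and row sums $K$, and Assumption~\ref{a2} holds. By Remark~\ref{r1}, the case $K=1$ includes the Erd\H{o}s--R\'enyi graph.

\begin{corollary}\label{c1}
Fix $l$ larger than the number of positive eigenvalues of $\bar B$. Then, w.h.p.,
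\[
\|u_l\|_\infty=(1+o(1))\sqrt{2\log n/n}.
\]
On each community, the empirical distribution of the entries of $\sqrt n\,u_l$ converges in probability to the standard normal law. The same holds for $u_{n+1-l}$ if $l$ exceeds the number of negative eigenvalues of $\bar B$.
\end{corollary}

\begin{corollary}\label{c2}
There is such a model with $K=3$ and $\operatorname{rank}B=2$ that satisfies Assumptions~\ref{a1}--\ref{a4}, and in which Algorithm 1 with $D=3$ mis-clusters at least $cn$ nodes w.h.p.
\end{corollary}

\section{Conclusion}\label{s5}

Under our assumptions, single linkage tolerates a singular block matrix and any fixed number of surplus eigenvectors. The noise eigenvectors stretch each community but do not break it apart. Three extensions remain open: success with probability tending to one at $d=C\log n$ for a fixed $C$, polynomially large degrees, and growing $K$ and $D$. It would also be useful to know how far Assumption~\ref{a3} can be weakened.

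\appendices

\section{Resolvent bounds}

Assumptions~\ref{a1}--\ref{a3} hold in all appendices. We argue at the top of the spectrum. The same arguments applied to $-H$ treat the bottom.

For a multiset $I$ of one, two or three nodes,
\begin{equation}\label{mass}
\sum_{e\supset I}p_e\leq Cd\,n^{1-|I|}.
\end{equation}
W.o.p., \eqref{norm} holds, all hyperdegrees are of order $d$, and each multiset of two nodes lies in $O(1)$ present hyperedges. Then $\|H\|\leq C\sqrt d$, and at most $K$ eigenvalues of $H$ exceed $C$ in modulus. Also $\tr H=O(\ep n)$ and $\tr H^2\geq cn$. Hence at least $cn$ eigenvalues exceed $c$, and at least $cn$ lie below $-c$.

Fix a node $i$. Its \emph{star} is the set of present hyperedges containing it, and $\cN$ is the set of other nodes in the star. Let $\tilde H$ be the matrix obtained after deleting $i$ and its star. It is independent of the star, and
\[
H=\begin{pmatrix}H_{ii}&w^T\\ w&\tilde H+F\end{pmatrix}.
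\]
Here $w$ and $F$ are supported on $\cN$, and $|\cN|\leq Cd$. The number $H_{ii}$, the entries of $w$ and the absolute row sums of $F$ are $O(\ep)$. A tilde always refers to $\tilde H$. Let $G=(z-H)^{-1}$, $\tilde G=(z-\tilde H)^{-1}$, and
\[
S_{ik}=\ep^2\sum_ep_eW_{e,ik}^2\asymp1/n\quad(k\neq i),\qquad S_{ii}=0 .
\]

\begin{lemma}\label{l1}
There is a constant $\Gamma$ with the following property. Fix $\kappa\in(0,1/2)$ and let $\eta=n^{\kappa-1}$. W.o.p., for all $i$ and all $z=\lambda+\ii\eta$ with $\mu_{\lceil n\eta\rceil}\leq\lambda\leq n$:
\begin{itemize}
\item[(a)] The diagonal entries of $G$ and $\tilde G$ have modulus at most $\Gamma$, and the other entries are $O(\ep)$.
\item[(b)] $\max_j\sum_{k\in\cN\setminus\{j\}}|\tilde G_{jk}|\leq C\ep$ and $\sum_{j\neq k\in\cN}|\tilde G_{jk}|\leq C$. All but $O(1)$ hyperedges of the star are simple and meet the others only in $i$.
\item[(c)] $1/G_{ii}=z-\ep^2\sum_{e\ni i}h_e\sum_{k\neq i}W_{e,ik}^2\tilde G_{kk}+O(\ep)=z-\sum_kS_{ik}G_{kk}+o(1)$.
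\end{itemize}
The constants other than $\Gamma$ may depend on $\kappa$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the star is in general position.} Fix $i$ and $z$, and condition on a matrix $\tilde H$ for which the entries of $\tilde G$ are bounded by $3\Gamma$. Call $j$ and $k$ \emph{related} if $j=k$ or $|\tilde G_{jk}|\geq n^{-\kappa/4}$. Since $\sum_k|\tilde G_{jk}|^2=|\operatorname{Im}\tilde G_{jj}|/\eta$, each node has $O(n^{1-\kappa/2})$ relatives.

By \eqref{mass}, the probability that $s$ hyperedges of the star contain relatives of a given node is at most $(Cdn^{-\kappa/2})^s$. A \emph{conflict} in the star is a non-simple hyperedge, a hyperedge with two related nodes, or two hyperedges containing related nodes, where $i$ is not counted as related to any node. The probability of $s$ conflicts on disjoint sets of hyperedges is at most $(Cd^2n^{-\kappa/2})^s$. Take $s$ to be a large constant. Outside an event of probability $n^{-30}$, every node then has $O(1)$ relatives in $\cN$. By considering a maximal disjoint family of conflicts, only $O(1)$ hyperedges take part in conflicts. With the same probability, Bernstein's inequality gives
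\[
\ep^2\sum_{e\ni i}(h_e-p_e)\sum_{k\neq i}W_{e,ik}^2\tilde G_{kk}=O(\ep L).
\]
Take a union bound over $i$ and over a grid of $\lambda\in[-n,n]$ with spacing $n^{-5}$. Resolvent entries are $n^2$-Lipschitz in $\lambda$. The conclusions thus hold, with threshold $2n^{-\kappa/4}$, at every $\lambda$ where the entries are bounded by $2\Gamma$.

\emph{Step 2: Schur complements.} Suppose that all entries of $G$ and of every $\tilde G$ are bounded by $2\Gamma$ at some $\lambda$ in the stated range. By Step 1, the absolute row sums of $\tilde G$ over $\cN$ are $O(1)$. Thus $\ell=(I-F\tilde G)^{-1}w$ is supported on $\cN$, and entry-wise
\begin{equation}\label{ell}
\ell=w+F\tilde Gw+O(\ep^3)=w+O(\ep^2).
\end{equation}
Likewise $(z-\tilde H-F)^{-1}=\tilde G+O(\ep)$ entry-wise, and this matrix maps $w$ to $\tilde G\ell=O(\ep)$. The Schur complement formulas give, for $j,k\neq i$,
\begin{equation}\label{schur}
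1/G_{ii}=z-H_{ii}-\ell^T\tilde Gw,\qquad G_{ij}=O(\ep),\qquad G_{jk}=\tilde G_{jk}+O(\ep).
\end{equation}
As $i$ is arbitrary, all off-diagonal entries are $O(\ep)$. Step 1 now gives (b). It also gives (c), because $\ell^T\tilde Gw=\sum_kw_k^2\tilde G_{kk}+O(\ep)$.

\emph{Step 3: improving the bound.} Write $r_j=G_{jj}$. We claim that $\av{|r|}\leq C$, where the constants in this step depend on neither $\Gamma$ nor $\kappa$. If $\lambda$ exceeds a large constant, then $\av{|r|}\leq1+K/(n\eta)$. Otherwise $\lambda$ is bounded. At most $n\eta$ eigenvalues exceed $\lambda$, so $\av{(\operatorname{Re}r)_-}\leq1$. Since $\operatorname{Im}r_j\leq0$, we have $\operatorname{Re}r_j-\operatorname{Im}r_j\geq|r_j|-2(\operatorname{Re}r_j)_-$. Hence $|(Sr)_i|\geq c\av{|r|}-C$ for every $i$. If $\av{|r|}\geq1$, choose $i$ with $|r_i|\geq1$. Then (c) bounds $|(Sr)_i|$, and the claim follows.

If $g_i=g_j$, then $(Sr)_i/\theta_i=(Sr)_j/\theta_j+o(1)$. By (c) and the claim,
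\[
|1/r_i-1/r_j|\leq C|\theta_i-\theta_j|+o(1).
\]
If $|r_i|>\Gamma/2$, this gives $|r_j|\geq(3/\Gamma+C|\theta_i-\theta_j|)^{-1}$ throughout the community of $i$. Assumption~\ref{a3} then yields $\av{|r|}\geq c\log\Gamma-C$, which is impossible for large $\Gamma$.

By \eqref{schur}, the bound $2\Gamma$ on all entries therefore improves to $\Gamma$. The entries are continuous in $\lambda$ and at most one at $\lambda=n$. Decreasing $\lambda$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{l2}
Fix $J$ and $\kappa>0$. W.o.p., the following hold for $H$ and for every $\tilde H$. The eigenvectors of the $J$ largest and $J$ smallest eigenvalues satisfy $\|u_b\|_\infty\prec n^{-1/2}$, and
\begin{equation}\label{sum}
\max_k\sum_b\frac{u_b(k)^2}{|\lambda-\mu_b|+n^{\kappa-1}}\leq C\qquad\text{for all }\lambda\geq\mu_J .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume $\kappa<1/2$. Deleting a star is a perturbation of rank $O(d)$, so $\tilde\mu_J\geq\mu_{\lceil n\eta\rceil}$ and Lemma~\ref{l1} covers both cases. At $z=\mu_b+\ii\eta$ it gives $u_b(k)^2\leq\Gamma n^{\kappa-1}$. As $\kappa$ is arbitrary, the first claim follows. The terms $b<J$ in \eqref{sum} are then $o(1)$. The other terms decrease in $\lambda$. At $z=\mu_J+\ii\eta$, the numbers $1/(z-\mu_b)$ with $b\geq J$ lie in one quadrant, so these terms sum to at most $C|G_{kk}|+o(1)$.
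\end{IEEEproof}

We use the following consequence of the min-max principle. Suppose that two matrices have top $J$ eigenvectors with entries $O_\prec(n^{-1/2})$, and that the entries of their difference have absolute sum $s$. Using the eigenvectors of each as test vectors for the other gives
\begin{equation}\label{move}
|\mu_b-\mu_b'|\prec s/n\qquad(b\leq J).
\end{equation}
In particular $|\mu_b-\tilde\mu_b|\prec1/n$.

\section{Proof of Theorem~\ref{t2}}

We first show that the eigenvalue density near the edge is polynomially small. The equation in Lemma~\ref{l1}(c) is not accurate enough for this. We use one whose coefficients depend on the observed hypergraph.

\begin{lemma}\label{l3}
Fix $J>K$. W.h.p., for all $\eta\in[n^{-0.99},n^{-1/4}]$,
\[
\#\{b:\mu_b\geq\mu_J-\eta\}\prec(n\eta)^{5/6}.
\]
\end{lemma}

\begin{IEEEproof}
It suffices to treat $O(\log n)$ dyadic values of $\eta$. Put $C_*=2J+4$. Choose $\lambda_0<\lambda_1<\lambda_2$ in $\eta\mathbb Z\cap[\mu_J,\mu_J+C_*\eta]$, each at distance at least $\eta$ from the spectrum. Let $\lambda$ be one of them and $G=(\lambda-H)^{-1}$. Lemma~\ref{l2} gives
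\begin{equation}\label{real}
|G_{jk}|\leq C,\qquad\sum_kG_{jk}^2\leq C/\eta .
\end{equation}
It also gives $G_{jj}=r_j+O_\prec(1/(n\eta))$, where
\[
r_j=r_j(\lambda)=\sum_{b\geq J}\frac{u_b(j)^2}{\lambda-\mu_b}\asymp1 .
\]

\emph{Step 1: removing one hyperedge.} For a present $e$, let $G^e=(\lambda-H+\ep W_e)^{-1}$. By \eqref{real}, $G^e-G$ has entries $O(\ep)$ and Frobenius norm $O(\ep/\eta)$. So $\|G^e\|_F^2\leq Cn/\eta$ and $\|G^e\|\geq1/(2C_*\eta)$. By interlacing, $\lambda$ is within $2C_*\eta$ of one of the $J+M+1$ largest eigenvalues of $H-\ep W_e$.

For a symmetric matrix $Y$, consider the points $\lambda\in\eta\mathbb Z$ that are this close to one of its $J+M+1$ largest eigenvalues and satisfy $\|(\lambda-Y)^{-1}\|_F^2\leq Cn/\eta$. There are $O(1)$ of them. Let $o_e(Y)$ be the sum of $\sum_{j\neq k\in e}|(\lambda-Y)^{-1}_{jk}|$ over these points. Independence, \eqref{mass} and the Cauchy--Schwarz inequality give
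\[
\E\sum_eh_e\,o_e(H-\ep W_e)\leq2\,\E\sum_ep_e\,o_e(H)\leq Cdn(n\eta)^{-1/2}.
\]
Abbreviate $o_e=o_e(H-\ep W_e)$ for simple $e$, and set $o_e=1$ otherwise. The expected number of present non-simple hyperedges is $O(d)$. By Markov's inequality, w.h.p.\ for all dyadic $\eta$,
\begin{equation}\label{off}
\frac1n\sum_eh_eo_e\prec(n\eta)^{-1/2}.
\end{equation}

\emph{Step 2: an equation for $r$.} For simple $e$, regard $W_e$ as a matrix indexed by $e$, and put $\Gamma_e(t)=(\diag(t)-\ep W_e)^{-1}$. On a compact box of positive vectors, the map from $t$ to the diagonal of $\Gamma_e(t)$ is a small analytic perturbation of $t\mapsto1/t$. Its Jacobian $(-\Gamma_{e,jk}^2)_{j,k}$ is symmetric. Its inverse $t_e(r)$ therefore has a symmetric Jacobian, and a Neumann expansion gives
\begin{equation}\label{te}
t_{e,i}(r)=\frac1{r_i}+\ep^2\sum_{j\in e}W_{e,ij}^2r_j+O(\ep^3).
\end{equation}
The first two derivatives of the remainder are also $O(\ep^3)$. Define
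\[
\mathcal F_i(r)=\frac1{r_i}+\sum_{e\ni i\text{ simple}}h_e\Big(t_{e,i}(r)-\frac1{r_i}\Big).
\]
For a present simple $e$, set $t_j=1/G^e_{jj}\asymp1$. The Woodbury identity gives
\[
G|_e=\big((G^e|_e)^{-1}-\ep W_e\big)^{-1}=\Gamma_e(t)+O(o_e).
\]
Since $(\ep W_e\Gamma_e)_{ii}=t_i\Gamma_{e,ii}-1$, we obtain
\[
(\ep W_eG)_{ii}/G_{ii}=t_{e,i}(r)-1/r_i+O(o_e)+O_\prec(1/(n\eta)).
\]
Insert this in the identity $\lambda=1/G_{ii}+\sum_eh_e(\ep W_eG)_{ii}/G_{ii}$. By \eqref{off},
\begin{equation}\label{quench}
\mathcal F(r(\lambda))=\lambda\mathbf 1+\zeta,\qquad\av{|\zeta|}\prec(n\eta)^{-1/2}.
\end{equation}
Moreover $\|\zeta\|_\infty\leq C$, because $\mathcal F(r)$ and $\lambda$ are bounded.

\emph{Step 3: comparing three solutions.} Put $r^s=r(\lambda_s)$, $x=r^0-r^1$ and $y=r^1-r^2$. Comparing term by term,
\begin{equation}\label{xy}
x_i\asymp y_i\asymp\sum_{b\geq J}\frac{\eta\,u_b(i)^2}{(\mu_J-\mu_b+\eta)^2}.
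\end{equation}
Consider, with entry-wise products,
\[
\Omega=\av{y\,(\mathcal F(r^0)-\mathcal F(r^1))}-\av{x\,(\mathcal F(r^1)-\mathcal F(r^2))}.
\]
The leading term $1/r_i$ of $\mathcal F_i$ contributes exactly $\av{xy(x+y)/(r^0r^1r^2)}\geq c\av{x^3}$. Expand the hyperedge terms about $r^1$. Their first-order contributions cancel, because the Jacobians are symmetric. By \eqref{te}, the rest is at most
\[
\frac{C\ep^3}n\sum_eh_e\sum_{i\in e}x_i^3\leq C\ep\av{x^3}.
\]
Thus $\Omega\geq c\av{x^3}$. On the other hand, \eqref{quench} and H\"older's inequality give $\Omega\prec\av{x^3}^{1/3}(\eta+(n\eta)^{-1/3})$. As $\eta\leq n^{-1/4}$, it follows that $\av x\prec(n\eta)^{-1/6}$. By \eqref{xy}, each $b\geq J$ with $\mu_b\geq\mu_J-\eta$ contributes at least $c/(n\eta)$ to $\av x$.
\end{IEEEproof}

To prove the theorem we exchange one hyperedge for an independent copy. A sum of top eigenvalues cannot change in expectation. We show that a small gap would make it increase.

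\begin{IEEEproof}[Proof of Theorem~\ref{t2}]
Fix $J>\max\{K,l+1\}$, and put $R=\lceil n^{1/100}\rceil$ and $\eta=n^{-1/2}$.

\emph{Step 1: adding hyperedges.} Let $e_0,\dots,e_R$ be independent. Each is empty, with $W=0$, with probability $1/2$. Otherwise it is a simple hyperedge drawn with probability $p_e/p_*$, where $p_*=\sum_{e\text{ simple}}p_e\asymp nd$. Let
\[
V=\ep\sum_{t=1}^RW_{e_t},\qquad H^+=H+V,
\]
with eigenpairs $(\mu_b^+,v_b)$. After adding one nonempty hyperedge, the law has density $p_*^{-1}\sum_{e\text{ simple}}h_e(1-p_e)$ on configurations without duplicates. This is $1+O(n^{-1/2})$ in $L^1$. Hence $H^+$ and $H$ are within $CRn^{-1/2}$ in total variation. It suffices to show that $\mathcal S=\{\mu_l^+-\mu_{l+1}^+\leq n^{\gamma-1}\}$ has vanishing probability.

Condition on $H$. W.h.p.\ it satisfies Lemmas~\ref{l2} and~\ref{l3}, and the conditional probability that $H^+$ violates the eigenvector bound of Lemma~\ref{l2} is at most $n^{-1/4}$. Choose $\lambda\in[\mu_l,\mu_l+C\eta]$ at distance at least $\eta$ from the spectrum. Then $G=(\lambda-H)^{-1}$ satisfies \eqref{real}. Let $\cG$ be the event that:
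\begin{itemize}
\item $H^+$ satisfies the eigenvector bound of Lemma~\ref{l2};
\item $e_1,\dots,e_R$ are disjoint, and the sum of $|G_{jk}|$ over $j,k$ in different ones is at most $n^{-1/8}$;
\item $\max_j\sum_{t=1}^R\sum_{k\in e_t}|G_{jk}|\leq\log^2n$.
\end{itemize}
A given node lies in $e_t$ with probability $O(1/n)$, and $n^{-1}\sum_k|G_{jk}|\leq Cn^{-1/4}$. The inequalities of Markov and Bernstein give $\PP(\cG^c)\leq n^{-1/10}$. A prime will denote the same objects with $e_1$ replaced by $e_0$.

\emph{Step 2: the exchange inequality.} Define the symmetric matrix
\[
T_e=\ep W_e(I-\ep G|_eW_e)^{-1}=\ep W_e+O(\ep^2),
\]
supported on $e$. On $\cG$ we have $(\lambda-H^+)^{-1}=G+GTG$. Here $T=V(I-GV)^{-1}$ is supported on the added hyperedges, and $\|T-\sum_{t=1}^RT_{e_t}\|\leq Cn^{-1/8}$. By \eqref{move}, $|\mu_b^+-\mu_b|\prec R/n$ for $b\leq J$.

Let $l_0$ be the first index with $\mu_{l_0}<\lambda$. For $l_0\leq b\leq l+1$, put
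\[
y_b=\eta Gv_b=\frac{\eta}{\lambda-\mu_b^+}(v_b-GVv_b),\qquad\Delta_{bb'}=y_b^T(T_{e_0}-T_{e_1})y_{b'} .
\]
On $\cG$ we have $\|y_b\|_\infty\prec n^{-1/2}$, so $\Delta_{bb'}\prec1/n$. Also $|GVv_b|\prec Rn^{-1/4}$, so $|y_l|\asymp|y_{l+1}|\asymp1$ on $\cG\cap\mathcal S$.

Let $\mathcal K$ be the sum of the $l-l_0+1$ largest eigenvalues of $\eta^2(\lambda-H^+)^{-1}$. On $\cG$ it equals $\sum_{b=l_0}^l\eta^2/(\lambda-\mu_b^+)$. On $\cG\cap\cG'$, the primed matrix compressed to $v_{l_0},\dots,v_{l+1}$ is
\[
\diag\big(\eta^2/(\lambda-\mu_b^+)\big)+\Delta+O_\prec(Rn^{-9/8}).
\]
Apply Ky Fan's maximum principle with $v_{l_0},\dots,v_{l-1}$ and the best unit vector in the span of $v_l,v_{l+1}$. The top eigenvalue of $\left(\begin{smallmatrix}x&s\\s&x-t\end{smallmatrix}\right)$ is at least $x+s^2/(|s|+|t|)$. Therefore
\[
\mathcal K'-\mathcal K\geq\sum_{b=l_0}^l\Delta_{bb}+c\,n^{1-\gamma}\mathbf 1_{\mathcal S}\Delta_{l,l+1}^2-O_\prec(Rn^{-9/8}).
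\]
By symmetry in $e_0,e_1$, the left side has expectation zero on $\cG\cap\cG'$. The terms on the right are $O_\prec(1/n)$ on $\cG$, so dropping $\cG'$ costs $O_\prec(n^{-1.1})$. Thus
\begin{equation}\label{exch}
n^{1-\gamma}\,\E[\mathbf 1_{\cG\cap\mathcal S}\Delta_{l,l+1}^2]\prec\sum_{b=l_0}^l|\E[\mathbf 1_\cG\Delta_{bb}]|+n^{-1.1}.
\end{equation}

\emph{Step 3: the left side of \eqref{exch}.} Condition on $e_1,\dots,e_R$ in $\cG\cap\mathcal S$. Let $\varpi=n^{o(1)}$ be an upper bound for $d$ and for the entries of $\sqrt ny_l$ and $\sqrt ny_{l+1}$. Divide the plane into squares of side $\varpi^{-8}$. Some square contains the pair $\sqrt n(y_l(j),y_{l+1}(j))$ for a set $\mathcal A$ of $n^{1-o(1)}$ nodes, and contains a point $(s,s')$ with $|s|\geq c$. Similarly there are a set $\mathcal A'$ and a point $(t,t')$ with $|t'|\geq c$.

Choose a size $m$ with $\alpha_mn^{m-1}\asymp d$, and consider simple hyperedges of this size. The rows of $W_e$ indexed by $e$ sum to one. If $|s'|\geq\varpi^{-3}$, then every $e\subset\mathcal A$ has
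\[
n\,y_l^TT_ey_{l+1}=ss'(m\ep+O(\ep^2))+O(\varpi^{-7}).
\]
If $|t|\geq\varpi^{-3}$, use $e\subset\mathcal A'$ in the same way. In the remaining case, take one node from $\mathcal A$ and the others from $\mathcal A'$. Then
\[
n\,y_l^TT_ey_{l+1}=st'(\ep+O(\ep^2))+O(\varpi^{-2}).
\]
In every case $|y_l^TT_{e_0}y_{l+1}|\geq n^{-1-o(1)}$ with probability at least $n^{-o(1)}$. The same quantity vanishes with probability at least $1/2$, so its variance is at least $n^{-2-o(1)}$. The left side of \eqref{exch} is therefore at least $n^{-1-\gamma-o(1)}\PP(\cG\cap\mathcal S)$.

\emph{Step 4: the right side of \eqref{exch}.} Fix $b\in[l_0,l]$. Both $y_b$ and $\cG$ are symmetric in $e_1,\dots,e_R$. Hence
\[
\E[\mathbf 1_\cG\Delta_{bb}]=-\frac1R\E[\mathbf 1_\cG\,y_b^T\Xi y_b],\qquad\Xi=\sum_{t=1}^R(T_{e_t}-\E T_{e_t}).
\]
Let $Q=\eta^2G^2(|H-\mu_b|+R/n)^{-1}$, where $|\cdot|$ is the matrix absolute value. Then $\|Q\|\leq n/R$. Summing Lemma~\ref{l3} over dyadic distances from $\mu_b$ gives $n^{-1}\tr Q\prec R^{-1/6}$; eigenvalues farther than $n^{-1/4}$ contribute only $O(n^{-1/4})$. On $\cG$,
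\begin{equation}\label{weight}
y_b^TQ^{-1}y_b=v_b^T|H-\mu_b|v_b+R/n\prec R/n .
\end{equation}
Indeed, $v_b^T(\mu_b-H)v_b=\mu_b-\mu_b^++v_b^TVv_b\prec R/n$. The finitely many indices $b'<b$, where the absolute value changes the sign, are controlled by $(\mu_b^+-\mu_{b'})u_{b'}^Tv_b=u_{b'}^TVv_b\prec R/n$.

Call $e$ \emph{heavy} if $\sum_{j\in e}Q_{jj}>R^{-1/12}$. Each $e_t$ is heavy with probability $O_\prec(R^{-1/12})$. By the entry-wise bound on $y_b$, the heavy part of $\Xi$ contributes $O_\prec(R^{11/12}/n)$ to $\E[\mathbf 1_\cG|y_b^T\Xi y_b|]$.

For the rest, put $Y_t=Q^{1/2}T_{e_t}Q^{1/2}\mathbf 1\{e_t\text{ not heavy}\}$. Then
\[
\|Y_t\|\leq R^{-1/12},\qquad\Big\|\sum_{t=1}^R\E Y_t^2\Big\|\leq CR^{-1/12}\,\frac Rn\|Q\|\leq CR^{-1/12}.
\]
The matrix Bernstein inequality~\cite{tropp} bounds the expected norm of a sum of independent centered symmetric matrices by $C(\sqrt{v\log n}+s\log n)$, where $s$ bounds the summands and $v$ is the norm of the total variance. So $\E\|\sum_t(Y_t-\E Y_t)\|\prec R^{-1/24}$. With \eqref{weight}, this gives $\E[\mathbf 1_\cG\Delta_{bb}]\prec R^{-1/24}/n$.

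Now \eqref{exch} yields $\PP(\cG\cap\mathcal S)\prec n^{\gamma-1/2400}$, which tends to zero.
\end{IEEEproof}

\section{Proof of Theorem~\ref{t3}}\label{appC}

The $D$ eigenvalues of largest modulus occupy one of $D+1$ possible index sets. It therefore suffices to treat an arbitrary fixed set of $D$ indices at bounded distance from the ends of the spectrum. Let $\mu\in\mathbb R^D$ list these eigenvalues of $H$, and let the columns of $X$ be their eigenvectors multiplied by $\sqrt n$. Products and quotients of vectors in $\mathbb R^D$ are taken coordinate-wise. Thus $X_i^0=\ep(PX)_i/\mu$.

For a node $i$, define $\tilde\mu$ and $\tilde X$ from $\tilde H$ in the same way, counting indices from the same end of the spectrum. Give the columns of $X$ independent uniform signs, and align those of $\tilde X$ with them, breaking ties at random. The \emph{core} $(\tilde H,\tilde X)$ is then independent of the star of $i$.

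Call the core \emph{gapped} if each coordinate of $\tilde\mu$ is at least $n^{\gamma-1}/2$ away from all other eigenvalues of $\tilde H$. By Theorem~\ref{t2} and \eqref{move}, all $n$ cores are gapped w.h.p. Let $r_k\in\mathbb R^D$ have coordinates $\sum_{b\neq l}u_b(k)^2/(\mu_l-\mu_b)$, where $l$ runs over the chosen indices. Define $\tilde r_k$ likewise, and set $\tilde X_i=\tilde r_i=0$. For $e\ni i$, put
\[
\xi_e=\ep\sum_jW_{e,ij}\tilde X_j+\ep^2\sum_{j,k}W_{e,ik}\tilde r_kW_{e,kj}\tilde X_j,\qquad
\sigma_e=\ep^2\sum_kW_{e,ik}^2\tilde r_k .
\]
These vectors depend only on the core. Below, sums over $e$ run over $e\ni i$, and
\[
q=\tilde\mu-\sum_eh_e\sigma_e,\qquad\bar q=\tilde\mu-\sum_ep_e\sigma_e .
\]
Finally, let $\|x\|_\psi$ be the least $s$ with $\av{e^{|x|/s}}\leq2$. Put $\beta=\|X\|_\psi$ and $\tilde\beta=\|\tilde X\|_\psi$.

\subsection{The leave-one-out formula}

\begin{lemma}\label{l4}
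W.o.p., the following hold for every $i$ whose core is gapped.
\begin{itemize}
\item[(a)] $\max_k|\tilde r_k|\leq C$ and $q=\bar q+o(1)=\tilde\mu+O(1)$. The coordinates of $q$ have modulus at least $c$, and
\[
qX_i=\sum_eh_e\xi_e+O\big(\ep|X_i|+\ep\tilde\beta+\ep^2\|\tilde X\|_{2,\infty}\big).
\]
\item[(b)] $|X_j-\tilde X_j|$ is at most $C\ep\|X\|_{2,\infty}$ for $j\in\cN$, and at most $C\ep^2\|X\|_{2,\infty}$ for all other $j\neq i$.
\item[(c)] $|\mu-\tilde\mu|+\av{|X-\tilde X|}+\av{|r-\tilde r|}\leq n^{-c}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Work with one index $l$. Take $\eta=n^{\gamma/2-1}$ and $z=\mu_l+\ii\eta$. Let $v$ be $u_l$ without its $i$-th entry. The eigenvalue equation gives
\[
(\mu_l-\tilde H)v=\phi,\qquad\phi=Fv+w\,u_l(i).
\]
The vector $\phi$ is supported on $\cN$, with entries $O(\ep\|u_l\|_\infty)$. So $\|\phi\|_1\prec n^{-1/2}$. For $b\neq l$ we have $\tilde u_b^Tv=\tilde u_b^T\phi/(\mu_l-\tilde\mu_b)$. The gap and \eqref{sum} imply $\sum_{b\neq l}(\tilde u_b^Tv)^2\prec n^{-\gamma}$, and hence $|v-\tilde u_l|\leq n^{-c}$.

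Put $y=\ii\eta\tilde Gv=v-\tilde G\phi$. In the eigenbasis of $\tilde H$,
\[
y=\frac{\ii\eta\,\tilde u_l^Tv}{z-\tilde\mu_l}\,\tilde u_l+\sum_{b\neq l}\frac{\ii\eta\,\tilde u_b^T\phi}{(z-\tilde\mu_b)(\mu_l-\tilde\mu_b)}\,\tilde u_b .
\]
The first coefficient is $1+O(n^{-c})$ by \eqref{move}. By \eqref{sum} and the Cauchy--Schwarz inequality, the sum has entries at most $Cn^{-\gamma/2}\|\phi\|_1$. Thus $\sqrt n\|y-\tilde u_l\|_\infty\leq n^{-c}$. Part (b) follows from $v=y+\tilde G\phi$ and Lemma~\ref{l1}(a),(b).

The gap and Lemma~\ref{l2} also give $\tilde r_k=\tilde G_{kk}+O(n^{-c})$ and $r_k=G_{kk}+O(n^{-c})$. After padding $\tilde G$ with zeros, $G-\tilde G$ has rank $O(d)$ and norm at most $2/\eta$. Its diagonal therefore has absolute sum $O(d/\eta)$. This proves (c).

For (a), substitute $v=(I-\tilde GF)^{-1}(y+\tilde Gw\,u_l(i))$ into $(\mu_l-H_{ii})u_l(i)=w^Tv$. By \eqref{schur},
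\[
(1/G_{ii}-\ii\eta)\,u_l(i)=\ell^Ty .
\]
Lemma~\ref{l1} gives $1/G_{ii}=q+O(\ep)$ and the stated properties of $q$. Expand $\ell$ by \eqref{ell}. The off-diagonal part of $\tilde G$, and the products involving two different hyperedges, contribute $O(\ep^2\|\tilde X\|_{2,\infty})$ by Lemma~\ref{l1}(b). Hence
\[
\sqrt n\,\ell^Ty=\sum_eh_e\xi_e+O\Big(\ep^2\|\tilde X\|_{2,\infty}+\ep^3\sum_{k\in\cN}|\tilde X_k|\Big).
\]
Given the core, \eqref{mass} yields $\E\exp\big(\sum_eh_e\sum_{k\in e}|\tilde X_k|/(M\tilde\beta)\big)\leq e^{Cd}$. So $\sum_{k\in\cN}|\tilde X_k|\leq Cd\tilde\beta$ w.o.p.
\end{IEEEproof}

\subsection{Proof of part (i)}

The $l$-th column of $\ep PX$ has norm at most $(|\mu_l|+C)\sqrt n$, and $|\mu_l|\geq c$. By \eqref{flat}, $|X_i^0|\leq C$. Put
\[
\tilde X_i^0=\ep(P\tilde X)_i/\tilde\mu=X_i^0+O(n^{-c}),\qquad N_i=\sum_e(h_e-p_e)\xi_e .
\]
We have $\sum_ep_e\xi_e=\tilde\mu\tilde X_i^0+O(1)$ and $\|\tilde X\|_{2,\infty}\leq\tilde\beta\log(2n)$. The coordinates of $q$ and $\mu$ have comparable moduli. Lemma~\ref{l4}(a) thus gives
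\begin{equation}\label{crude}
|\mu(X_i-X_i^0)|\leq C(|N_i|+1+\delta\tilde\beta).
\end{equation}

Next we show $\tilde\beta\leq2\beta$. Let $x=X-\tilde X$ with row $i$ set to zero, and let $s=C\ep\|X\|_{2,\infty}$. Lemma~\ref{l4} gives $|x_j|\leq s$ and $\av{|x|}\leq n^{-c}s$. Apply $e^{t|x_j|}\leq1+e^{ts}|x_j|/s$ with $t=(c\log n)/s$. This gives $\|x\|_\psi\leq s/(c\log n)\leq C\ep\beta$, as required.

For any core with $\max_k|\tilde r_k|\leq C$, we have $|\xi_e|\leq C\ep\sum_{j\in e}|\tilde X_j|$. Since $\av{|\tilde X|^2}=D$, \eqref{mass} gives
\begin{equation}\label{mom}
\sum_ep_e|\xi_e|^2\leq C,\qquad\sum_ep_e|\xi_e|^3e^{s|\xi_e|}\leq C\ep\tilde\beta^3\quad\text{for }s\leq c/(\ep\tilde\beta).
\end{equation}
Consequently, given the core,
\begin{equation}\label{mgf}
\log\E e^{\tau\cdot N_i}\leq C|\tau|^2(1+\ep\tilde\beta^3|\tau|)\qquad\text{for }|\tau|\leq c/(\ep\tilde\beta).
\end{equation}
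In particular $\E e^{t_i|N_i|}\leq C$ for $t_i=\min\{1,\ep^{-1/4}/\tilde\beta\}$.

Let $\beta_0=\delta^{-1/10}$, which tends to infinity. By Markov's inequality, $n^{-1}\sum_ie^{t_i|N_i|}\leq\beta_0$ w.h.p. Jensen's inequality and $\tilde\beta\leq2\beta$ then give $\|N\|_\psi\leq C(1+\ep^{1/4}\beta)\log\beta_0$. By \eqref{crude},
\[
\beta\leq C(1+\ep^{1/4}\beta)\log\beta_0+C\delta\beta .
\]
The coefficient of $\beta$ on the right tends to zero, so $\beta\leq\beta_0$ w.h.p. Note that
\[
\ep\beta_0^3\leq\delta^{0.7}/L=o(\rho).
\]
We may therefore use \eqref{mgf} with $|\tau|=L$, which gives $\max_i|N_i|\leq CL$ w.h.p. Part (i) follows from \eqref{crude}.

\subsection{Large deviations for one row}

Call the core of $i$ \emph{good} if it is gapped, the coordinates of $\bar q$ have modulus at least $c$, and
\[
\max_k|\tilde r_k|\leq C,\qquad|\tilde X_i^0|\leq C,\qquad\tilde\beta\leq2\beta_0,\qquad\|\tilde X\|_{2,\infty}\leq CL .
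\]
Put $Y_i=\bar q(X_i-\tilde X_i^0)$. Let $\mathcal E_0$ be the event that Lemma~\ref{l4} holds, all cores are good, and $\max_i|Y_i|\leq C_0L$. For a suitable constant $C_0\geq1$, we have shown that $\mathcal E_0$ holds w.h.p.

For $|y|\leq2C_0L$, define
\[
x_i(y)=\tilde X_i^0+y/\bar q,\qquad V_i(y)=\sum_eh_e\big(\xi_e+x_i(y)\sigma_e\big)-x_i(y)\tilde\mu .
\]
Given the core, $V_i(y)$ is a sum of independent vectors. For a good core, Lemma~\ref{l4}(a) reads
\begin{equation}\label{lin}
V_i(y)=q\,(X_i-x_i(y))+O\big(\ep(\beta_0+|X_i|)\big).
\end{equation}
Let $\Sigma_i=\ep^2\sum_ep_e(W_e\tilde X)_i^T(W_e\tilde X)_i$, a $D\times D$ matrix.

\begin{lemma}\label{l5}
For a good core, the eigenvalues of $\Sigma_i$ are of order one. There is a function $I_i$ on $\{|y|\leq2C_0L\}$, determined by the core, such that:
\begin{itemize}
\item[(a)] $I_i(0)=O(1)$ and $\nabla I_i(y)=\Sigma_i^{-1}y+o(L)$.
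\item[(b)] Given the core, $\PP(|V_i(y)|\leq s)\leq e^{-I_i(y)+CLs}$ for $s>0$, and $\PP(|V_i(y)|\leq\rho)\geq c\rho^De^{-I_i(y)}$.
\item[(c)] On $\mathcal E_0$, if $g_j=g_i$ and $|\theta_j-\theta_i|\leq4/L^2$, then $|I_j(y)-I_i(y)|\leq C$ and $|x_j(y)-x_i(y)|\leq C(1+|x_i(y)|)/L^2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For a unit vector $\tau$, the vector $f=\tilde X\tau$ has $\av{f^2}=1$. Choose $m$ with $\alpha_mn^{m-1}\asymp d$. With independent uniform nodes $j_1,\dots,j_{m-1}$,
\[
\tau^T\Sigma_i\tau\geq c\,\E(f_{j_1}+\dots+f_{j_{m-1}})^2-o(1)\geq c .
\]
The upper bound follows from \eqref{mass}.

Write $x=x_i(y)$ and $\chi_e=\xi_e+x\sigma_e$. Since $|x\sigma_e|\leq C\ep\delta$, the bounds \eqref{mom} also hold for $\chi_e$. We have $\E V_i(y)=\nu_i-y$, where $\nu_i=\sum_ep_e\xi_e-\bar q\tilde X_i^0=O(1)$. For a large constant $C_1$, define
\[
\Psi_i(\tau,y)=\log\E e^{\tau\cdot V_i(y)},\qquad I_i(y)=-\min_{|\tau|\leq C_1L}\Psi_i(\tau,y).
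\]
In this range $e^{|\tau\cdot\chi_e|}\prec1$, while $p_e\prec1/n$. Hence
\begin{equation}\label{psi}
\Psi_i(\tau,y)=\tau\cdot(\nu_i-y)+\sum_ep_e\big(e^{\tau\cdot\chi_e}-1-\tau\cdot\chi_e\big)+O_\prec(1/n),
\end{equation}
and the same error bound holds for the first two derivatives.

(a) By \eqref{mom} and $\ep\beta_0^3L\to0$, the Hessian in $\tau$ is $\Sigma_i+o(1)$ throughout the ball. The minimizer $\tau_*=\Sigma_i^{-1}y+o(L)$ is thus unique and interior, and $I_i(0)=O(1)$. Also $\nabla_y\Psi_i=-\tau+O(\ep|\tau|^2)+o(1)=-\tau+o(L)$. The claim follows from $\nabla I_i(y)=-\nabla_y\Psi_i(\tau_*,y)$.

(b) Write $V=V_i(y)$, and let $\PP_*$ be the law tilted by $e^{\tau_*\cdot V}$. Then
\[
\PP(|V|\leq s)=e^{-I_i(y)}\,\E_*\big[e^{-\tau_*\cdot V}\mathbf 1\{|V|\leq s\}\big].
\]
This gives the upper bound. As $\rho L\to0$, it remains to show $\PP_*(|V|\leq\rho)\geq c\rho^D$. Under $\PP_*$, the vector $V$ is a sum of independent centered terms. Its covariance is $\Sigma_i+o(1)$, and the third absolute moments sum to $O(\ep\beta_0^3)=o(\rho)$. Its characteristic function therefore satisfies $\varphi(t)=e^{-t^T\Sigma_it/2}+o(1)$ pointwise, and $|\varphi(t)|\leq e^{-c|t|^2}$ for $|t|\leq C/\rho$.

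Take a nonzero real Schwartz function $f_0$ with $|f_0|\leq1$ and compactly supported Fourier transform. For a large constant $C$, the function $f(v)=(1-|v|^2)f_0(Cv)^2$ has positive integral and lies below the indicator of the unit ball. By Fourier inversion and dominated convergence,
\[
\PP_*(|V|\leq\rho)\geq\E_*f(V/\rho)=\Big(\frac\rho{2\pi}\Big)^D\int\hat f(\rho t)\varphi(t)\,dt\geq c\rho^D .
\]

(c) By Lemma~\ref{l4}(c) and \eqref{mass}, replacing $(\tilde\mu,\tilde X,\tilde r)$ by $(\mu,X,r)$ at nodes other than $i$ changes $\bar q$, $\tilde X_i^0$, $\nu_i$ and \eqref{psi} by $O(n^{-c})$. The same holds for $j$. At the same cost we may discard the hyperedges that are non-simple or contain both $i$ and $j$.

Replacing $i$ by $j$ matches the remaining hyperedges of the two nodes, and multiplies $p_e$ by $\theta_j/\theta_i=1+O(L^{-2})$. Thus $\bar q$ and $\tilde X_i^0$ change by $O(L^{-2})$, which gives the bound on $x_j-x_i$. The vector $\nu_i$ also changes by $O(L^{-2})$, because the first-order part of $\sum_ep_e\xi_e$ cancels against $\tilde\mu\tilde X_i^0$. The sum in \eqref{psi} is $O(L^2)$, and its gradient in $x$ is $O(\ep L^2)$. Hence $|\Psi_j-\Psi_i|\leq C$.
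\end{IEEEproof}

\subsection{Proof of part (ii)}

A \emph{class} is a set $\cC=\{j:g_j=k,\ |\theta_j-\vartheta|\leq2/L^2\}$, with $\vartheta\in L^{-2}\mathbb Z$, that has at least $cn/L^2$ elements. There are $O(L^2)$ classes, and by Assumption~\ref{a3} they cover all nodes. The next lemma turns a large expected number of rows near a point into the existence of such a row. It needs no independence between rows.

\begin{lemma}\label{l6}
W.h.p., the following holds for every class $\cC$ and every $x\in\mathbb R^D$. Suppose that for each $j\in\cC$ there is a $y$ with $|y|\leq2C_0L$ and
\[
|x_j(y)-x|\leq\rho(1+|x|),\qquad I_j(y)\leq\log n-L^{1/3}.
\]
Then some $j\in\cC$ has $|X_j-x|\leq C\rho(1+|x|)$.
\end{lemma}

\begin{IEEEproof}
The hypothesis forces $|x|\leq CL$. After enlarging its tolerance by a constant factor, we may take $x\in\rho\mathbb Z^D$. There are then $L^{O(1)}$ pairs $(x,\cC)$. Fix one, and let $\mathcal B$ be the ball about $x$ of radius $C_2\rho(1+|x|)$, with $C_2$ large. Let $\mathcal E$ be the event that $\mathcal E_0$ and the hypothesis hold, but no $k\in\cC$ has $X_k$ in the concentric ball of twice this radius.

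Fix $j\in\cC$. Resample its star, and align the new eigenvectors with its core. The resulting pair $(H',X')$ has the law of $(H,X)$. Given any $(H,X)$ in $\mathcal E$, Lemma~\ref{l5}(b) shows that $|V_j'(y)|\leq\rho$ with probability at least $c\rho^De^{L^{1/3}}/n$. Suppose that this happens and that Lemma~\ref{l4} holds for $H'$. Then \eqref{lin} gives $X_j'\in\mathcal B$.

Apply Lemma~\ref{l4}(b) to $H$ and $H'$. It gives $\|X'\|_{2,\infty}\leq CL$. The rows outside the old and new stars move by $O(\ep^2L)=o(\rho)$. The remaining $O(d)$ rows, apart from row $j$, move by $O(\ep L)$, which is also $o(\rho)$ when $d\geq L^8$. In all cases, at most $CL^8$ nodes of $\cC$ have $X_k'\in\mathcal B$. By equality of laws,
\[
\frac{c\rho^De^{L^{1/3}}}n\,\PP(\mathcal E)\leq\PP\big(X_j\in\mathcal B,\ \#\{k\in\cC:X_k\in\mathcal B\}\leq CL^8\big)+O(n^{-10}).
\]
Sum over $j\in\cC$. The right side sums to $O(L^8)$, so $\PP(\mathcal E)\leq L^{O(1)}e^{-L^{1/3}}$. A union bound completes the proof.
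\end{IEEEproof}

Take a $\delta$-net of the ball $\{|y|\leq C_0L\}$ with $L^{O(1)}$ points. On $\mathcal E_0$, \eqref{lin} shows that $|Y_i-y|\leq\delta$ implies $|V_i(y)|\leq C\delta$. Apply the upper bound of Lemma~\ref{l5}(b) to all nodes and all net points. Since $I_i$ is $CL$-Lipschitz, w.h.p.
\begin{equation}\label{first}
I_i(Y_i)\leq\log n+C(\delta L+\log L)\qquad\text{for all }i .
\end{equation}

Let $x=X_i^0+t(X_i-X_i^0)$ with $t\in[0,1]$. If $t>1-\rho$, then $j=i$ satisfies part (ii). So suppose $t\leq1-\rho$, and let $c_1$ be a small constant. If $|tY_i|\leq c_1L$, then Lemma~\ref{l5}(a) gives $I_i(tY_i)\leq\frac12\log n$. Otherwise it gives $\frac{d}{ds}I_i(sY_i)\geq cL^2$ for $s\in[t,1]$, so that
\[
I_i(tY_i)\leq I_i(Y_i)-c\rho L^2=I_i(Y_i)-c\sqrt\delta\,L .
\]
We have $\sqrt\delta L\geq\sqrt L$ and $\delta L+\log L=o(\sqrt\delta L)$. By \eqref{first}, in both cases $I_i(tY_i)\leq\log n-c\sqrt L$.

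Finally, $x_i(tY_i)=x+O(n^{-c})$ and $L^{-2}=o(\rho)$. By Lemma~\ref{l5}(c), a class containing $i$ satisfies the hypothesis of Lemma~\ref{l6} with $y=tY_i$. This proves part (ii).\hfill$\blacksquare$

\section{Proof of the corollaries}

\subsection{Proof of Corollary~\ref{c1}}

Use Appendix~\ref{appC} with the single index $l$, so that $X=\sqrt n\,u_l$. For a graph with independent edges, edge probabilities $O(d/n)$ and maximal expected degree $d$ satisfying Assumption~\ref{a2}, one has $\|A-\E A\|\leq(2+o(1))\sqrt d$ w.h.p.~\cite{bbk}. Hence $\mu\leq2+o(1)$ by Weyl's inequality.

Lemma~\ref{l2} and Theorem~\ref{t2} give $r_i\asymp1$, and Lemma~\ref{l1}(c) gives $1/r_i=\mu-(Sr)_i+o(1)$. Here $S=P/d$ off the diagonal, so averaging yields $\av{r+1/r}=\mu+o(1)$. As $r_i+1/r_i\geq2$, we get $\mu=2+o(1)$ and $\av{|r-1|}=o(1)$. Thus $q$ and $\bar q$ are $1+o(1)$ for every node.

Let $\bar S=\bar B/K$. Let $\bar x,\bar v\in\mathbb R^K$ hold the community averages of $X_i$ and $X_i^2$, and put $a=\sqrt d\,\bar S\bar x$ and $s=\bar S\bar v$. The vector $a$ is bounded, because $a_{g_i}=\mu X_i^0$. By Lemma~\ref{l4}, \eqref{mom} and Lyapunov's central limit theorem, the conditional law of $X_i$ given a good core is asymptotically normal. Its mean and variance are $a_{g_i}+o(1)$ and $s_{g_i}+o(1)$.

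For a bounded Lipschitz function $f$, let $\bar f_k$ be its mean under $N(a_k,s_k)$, and put $T=n_k^{-1}\sum_{g_i=k}(f(X_i)-\bar f_k)$. By Lemma~\ref{l4}(c), both $T$ and $\bar f_k$ change by $o(1)$ when they are computed from $\tilde X$. Conditioning on the core of $i$ in each term therefore gives
\[
\E T^2=\frac1{n_k}\sum_{g_i=k}\E\big[T\,(f(X_i)-\bar f_k)\big]=o(1).
\]
So the empirical law on community $k$ approaches $N(a_k,s_k)$. By \eqref{crude} and \eqref{mgf}, $\av{X^4}$ is bounded in probability. Hence $\bar x=a+o(1)$ and $\bar v=a^2+s+o(1)$ in probability.

Now $\bar Sa=\bar S\bar x+o(1)=o(1)$, and $a$ lies in the range of the fixed symmetric matrix $\bar S$. Thus $a=o(1)$. It follows that $\bar v=\bar S\bar v+o(1)$. The matrix $\bar S$ is positive and stochastic, and $\bar v$ has average one. So $s=\mathbf 1+o(1)$, which proves the normal limit.

Lemma~\ref{l5}(a) now gives $I_i(y)=y^2/2+o(L^2)$, and $x_i(y)=y+o(L)$. By \eqref{first}, $\max_i|X_i|\leq(\sqrt2+o(1))L$. Lemma~\ref{l6} at $x=tL$, for any fixed $t\in(0,\sqrt2)$, gives the matching lower bound.\hfill$\blacksquare$

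\subsection{Proof of Corollary~\ref{c2}}

Let $\psi\in\mathbb R^3$ have distinct entries, mean zero and mean square one. Put $\bar B=\mathbf 1\mathbf 1^T+\psi\psi^T/5$. This matrix is positive, has rank two, and has distinct rows with equal sums. Assumptions~\ref{a1}--\ref{a4} therefore hold.

The nonzero eigenvalues of $P$ are $d$ and $d/5$. By \eqref{norm} and the Davis--Kahan theorem, the first two columns of $X$ approach $\mathbf 1$ and $(\psi_{g_i})_i$ in mean square, up to sign. The third is $\sqrt nu_3$ or $\sqrt nu_n$. By Corollary~\ref{c1}, the empirical law of the normalized rows in community $k$ converges to that of
\[
\frac{(1,\psi_k,\zeta)}{\sqrt{1+\psi_k^2+\zeta^2}},\qquad\zeta\sim N(0,1).
\]
Start from the true partition. Merging communities $2$ and $3$ raises the $k$-means objective by at most $C(\psi_2-\psi_3)^2n+o(n)$. Splitting their union by the sign of the last coordinate then lowers it by at least $cn$, where $c$ and $C$ do not depend on $\psi$. If $|\psi_2-\psi_3|$ is a small constant, the true partition thus exceeds the optimum by at least $cn/2$. Relabeling one node changes the objective by at most $4$. Every minimizer therefore mis-clusters at least $cn/8$ nodes.\hfill$\blacksquare$

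\end{document}
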